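# A Sharp Smoothness Threshold for Stable L-Curve Corner Rules in Mildly Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogel showed that the point of maximum curvature of the L-curve gives a non-convergent Tikhonov parameter when the solution is rough. We determine how far this failure extends to other definitions of the corner. We use his model with $n\to\infty$ observations, and assume Gaussian noise of fixed variance, square summable power-law singular values, and an $O(1/n)$ discretization error. A corner rule is called stable of order $k$ if perturbations of the curve that are small in $C^k$ move the corner only slightly. For $k\ge1$ and $\mu>0$, a rule that is stable of order $k$ and convergent at every nonzero solution in the range of $(A^*A)^\mu$ exists if and only if $2\mu(k-1)\ge1$. In particular, maximizing the size of the third derivative of the curve converges whenever $\mu\ge1/4$. Below the threshold, for $\mu\le1/2$, the best rule that sees the curve with small $C^k$ error $\eta$ stagnates at a mean square error of exact order $\eta^{2\mu/(1-2\mu(k-1))}$, in the worst case over a source ball with a neighborhood of zero removed.

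## 1. Introduction

The L-curve [9, 11] is a widely used device for choosing the regularization parameter in an ill-posed equation

$$Af=z, \tag{1.1}$$

where $A$ is a compact operator on a Hilbert space $\mathcal H$. We study it in the semi-discrete model of Wahba [15]. One observes

$$z_n=A_nf+\sigma\epsilon_n\in\mathbb R^n, \tag{1.2}$$

where $A_n$ is a sampled version of $A$, $\epsilon_n$ is white noise, and $\sigma>0$ is fixed. The Tikhonov solution $f_{\alpha,n}$ minimizes $n^{-1}\|A_nx-z_n\|^2+\alpha\|x\|^2$ over $x\in\mathcal H$. With

$$R(\alpha)=\frac1n\|A_nf_{\alpha,n}-z_n\|^2,\qquad S(\alpha)=\|f_{\alpha,n}\|^2, \tag{1.3}$$

the L-curve is $(\log R(\alpha),\log S(\alpha))$, $\alpha>0$, and one takes the parameter $\hat\alpha$ at its "corner". The method is *convergent at $f$* if

$$\mathcal E\|f_{\hat\alpha,n}-f\|^2\to0\quad\text{as}\quad n\to\infty. \tag{1.4}$$

Vogel [14] took the corner to be the point of maximum curvature, as in [11], and replaced $R$ and $S$ by their expectations. He proved that (1.4) fails when the Fourier coefficients of $f$ decay no faster than the singular values. Engl and Grever [5] and Hanke [8] studied the method for deterministic noise that tends to zero, and Hanke found non-convergence for a smooth solution.

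The theorems of Vogel and Hanke concern one definition of the corner, and many others are in use; see for example [2, 10, 13]. Some relatives of the L-curve method do converge. Kindermann and Raik [12] proved this, for small noise satisfying a Muckenhoupt condition, for rules that minimize $\alpha|S'|$ or $\alpha|S'|/S$. These are close to the V-curve rule of Frasso and Eilers [6]. We therefore ask whether Vogel's theorem reflects a defect of the curvature, or a limit on what the shape of the curve can reveal.

To pose the question, write the curve as a graph over the antidiagonal:

$$t(\alpha)=\log\frac{R(\alpha)}{S(\alpha)},\qquad g_n(t(\alpha))=\log R(\alpha). \tag{1.5}$$

A *corner rule* is any procedure that takes such a graph and returns an abscissa. It may be nonlocal and may depend on $n$. Some restriction is needed, because $\alpha$ can be recovered from $t$ and the exact slope, so that even an a priori choice can be disguised as a corner rule. We require only that curves which are close in $C^k$ be assigned nearby corners, and call this stability of order $k$.

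Under Assumptions 1–3 below, we prove that a rule which is stable of order $k\ge1$ and convergent at all nonzero $f$ in the range of $(A^*A)^\mu$ exists exactly when

$$2\mu(k-1)\ge1. \tag{1.6}$$

Thus no source condition suffices for rules that depend stably on position and slope. For $k=2$, the order of the curvature, the borderline is the range of $A^*$. Each further derivative admits rougher solutions, and no finite number admits all of them.

The negative half (Theorem 1) rests on pairs of well separated solutions whose L-curves are arbitrarily close in $C^k$. The positive half (Theorem 2) uses explicit rules. Theorem 3 is a quantitative version for $\mu\le1/2$ with no stability hypothesis. It gives matching bounds for the error of the best rule that sees the curve with a given $C^k$ accuracy.

Our assumptions on the operators and the noise are stronger than those of [14]. In return we treat the observed random curve, over all $\alpha>0$. The idea that a convergent parameter must lie on a flat part of the curve is Vogel's. Arguing from two nearly indistinguishable inputs is standard, as in Bakushinskii's veto [1], but that result does not apply here: in the model (1.2), convergent choices that ignore $\sigma$ exist.

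Section 2 describes the operators and a scale of roughness. Section 3 contains the stochastic estimates and Section 4 the geometric ones. The theorems are proved in Section 5 and applied to Vogel's test problem in Section 6.

## 2. Operator Approximations and Roughness

Let $\mathcal H$ be real, separable and infinite dimensional, and let $A$ be injective. Let $T=A^*A$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_j$, and put $f_j=\langle f,v_j\rangle$. Let $\lambda_{1n}\ge\dots\ge\lambda_{nn}$ be the $n$ largest eigenvalues of $T_n=A_n^*A_n/n$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants.

**Assumption 1.** For some $b>1$, $\lambda_{jn}\asymp j^{-b}$ uniformly in $1\le j\le n$.

**Assumption 2.** $\|T_n-T\|=O(1/n)$.

Together these give $\lambda_j\asymp j^{-b}$. Throughout, $f\ne0$. Positive constants $c,C$ may depend on the operators, on $\sigma$, and on fixed parameters such as $k$ and $\mu$. Unless stated otherwise, they depend on $f$ only through an upper bound for $\|f\|$ and a lower bound for $\|Tf\|$.

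Put $Q_\alpha=\alpha(T+\alpha)^{-1}$ and $Q_{\alpha,n}=\alpha(T_n+\alpha)^{-1}$. Since $Q_{\alpha,n}-Q_\alpha=(T_n+\alpha)^{-1}(T-T_n)Q_\alpha$,

$$\|(Q_{\alpha,n}-Q_\alpha)x\|\le\frac{C}{n\alpha}\|Q_\alpha x\|,\qquad x\in\mathcal H. \tag{2.1}$$

Define

$$B_f(\alpha)=\|Q_\alpha f\|^2,\qquad \phi_f(\alpha)=2\langle Q_\alpha(I-Q_\alpha)^2f,f\rangle=2\sum_j\frac{\alpha\lambda_j^2f_j^2}{(\lambda_j+\alpha)^3}. \tag{2.2}$$

The squared bias $B_f$ is positive and increasing. Both functions tend to zero with $\alpha$, and

$$c\alpha\le\phi_f(\alpha)\le C,\qquad 0<\alpha\le1. \tag{2.3}$$

Termwise integration gives

$$B_f(\alpha)\le\|f\|^2-\|(I-Q_\alpha)f\|^2=\int_0^\alpha\phi_f(\beta)\,\frac{d\beta}{\beta}. \tag{2.4}$$

Suppose $f=T^\mu w$ with $0<\mu\le1/2$. With $x_j=\lambda_j/\alpha$, we have $\phi_f(\alpha)=2\alpha^{2\mu}\sum w_j^2x_j^{2+2\mu}(1+x_j)^{-3}$. Hence, using dominated convergence for the second assertion,

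$$\phi_f(\alpha)\le2\|w\|^2\alpha^{2\mu},\qquad\text{and}\qquad \phi_f(\alpha)=o(\alpha^{2\mu})\ \text{ as }\alpha\to0\ \text{ if }\mu<1/2. \tag{2.5}$$

In the other direction, for each $\alpha\le1$ there is an $i\ge1$ with $\lambda_{2^i}\asymp\alpha$, and for this $i$,

$$\phi_f(\alpha)\ge c f_{2^i}^2. \tag{2.6}$$

**Definition 1.** For an integer $k\ge1$, $f$ is *$k$-rough* if $\alpha/\phi_f(\alpha)^{k-1}\to0$ as $\alpha\to0$.

Every $f\neq0$ is 1-rough. As $\alpha\to0$, the ratio $\phi_f(\alpha)/\alpha$ increases to $2\sum f_j^2/\lambda_j$. So $f$ is 2-rough exactly when it lies outside the range of $A^*$. This is implied by $f_j^2\ge c\lambda_j$, the limiting form of Vogel's roughness assumption. By (2.6), $\sum_{i\ge1}i^{-1}v_{2^i}$ is $k$-rough for every $k$.

## 3. Stochastic Model and Error Estimates

**Assumption 3.** In (1.2), $\epsilon_n$ is a standard Gaussian vector.

Assumptions 1–3 are in force from now on. Let $u_{jn},v_{jn}$ be the singular vectors of $A_n$. The variables $\xi_j=u_{jn}^T\epsilon_n$ are independent standard Gaussians, and

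$$y_j\stackrel{\rm def}{=}\frac{u_{jn}^Tz_n}{\sqrt n}=\sqrt{\lambda_{jn}}\,\langle f,v_{jn}\rangle+\frac{\sigma\xi_j}{\sqrt n}.$$

With $\psi=-\alpha S'$,

$$R=\sum_{j=1}^n\frac{\alpha^2y_j^2}{(\lambda_{jn}+\alpha)^2},\quad S=\sum_{j=1}^n\frac{\lambda_{jn}y_j^2}{(\lambda_{jn}+\alpha)^2},\quad \psi=2\sum_{j=1}^n\frac{\alpha\lambda_{jn}y_j^2}{(\lambda_{jn}+\alpha)^3}. \tag{3.1}$$

Put $d_n=\sigma A_n^*\epsilon_n/n$ and $N_\alpha=(T_n+\alpha)^{-1}d_n$. The error and the squared norm of its noise part are

$$\Delta_\alpha=f_{\alpha,n}-f=-Q_{\alpha,n}f+N_\alpha,\qquad V(\alpha)=\|N_\alpha\|^2=\frac{\sigma^2}{n}\sum_{j=1}^n\frac{\lambda_{jn}\xi_j^2}{(\lambda_{jn}+\alpha)^2}. \tag{3.2}$$

We shall compare $V$ with

$$W_n(\alpha)=n^{-1}\alpha^{-1-1/b}.$$

Let $a_n=n^{-1/3}$. Since $b>1$, we have $W_n(a_n)=o(a_n)$.

*A good event.* Let $\Omega_n$ be the event that $|n^{-1}\sum_j\xi_j^2-1|\le n^{-1/3}$ and that, for all integers $l$ with $a_n^{-1/b}\le l\le n$,

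$$\sum_{j\le l}\xi_j^2\le2l,\qquad \sum_{l/2<j\le l}y_j^2\ge\frac{\sigma^2l}{8n}. \tag{3.3}$$

For every real $a$, $\mathcal Ee^{-(a+\xi_j)^2}\le3^{-1/2}$. Hence the second inequality fails with probability at most $e^{l/8}3^{-l/4}\le e^{-l/8}$. With the usual chi-square tail bounds, this shows that $P(\Omega_n^c)$ decays faster than any power of $n$.

Moreover $\sup_\alpha\|f_{\alpha,n}\|^2\le Cn^b\sum y_j^2$, and $\sum y_j^2$ has bounded second moment. By the Cauchy–Schwarz inequality,

$$\mathcal E\Big[1_{\Omega_n^c}\sup_{\alpha>0}\|\Delta_\alpha\|^2\Big]=O(1/n). \tag{3.4}$$

We may therefore work on $\Omega_n$. All estimates for the random curve are asserted on $\Omega_n$, for $n$ larger than a number that may depend on $f$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly on $\Omega_n$.

*Sizes of the L-curve components.* Let $n^{-b}\le\alpha\le a_n$ and $l=\lceil\alpha^{-1/b}\rceil$. We have

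$$\frac{\lambda_{jn}}{(\lambda_{jn}+\alpha)^2}\le\min\{\alpha^{-1},\,Cj^{-b}\alpha^{-2}\}.$$

Apply the first inequality in (3.3) to the indices $j\le l$ and to the blocks $2^il<j\le2^{i+1}l$. This gives $V\le Cl(n\alpha)^{-1}\sum_{i\ge0}2^{i(1-b)}$. Apply the second inequality to the indices $l/2<j\le l$, for which $\lambda_{jn}\asymp\alpha$. We obtain

$$V\le CW_n,\qquad\psi\ge cW_n,\qquad n^{-b}\le\alpha\le a_n. \tag{3.5}$$

Since $V$ decreases, $V(\alpha)\le CW_n(a_n)$ for $\alpha\ge a_n$.

Let $\psi^0=2\langle Q_{\alpha,n}(I-Q_{\alpha,n})^2f,f\rangle$ be the value of $\psi$ for noise-free data. The triangle inequality and (2.1) give, for $\alpha\le1$,

$$\big|\sqrt\psi-\sqrt{\psi^0}\big|\le\sqrt{2V},\qquad|\psi^0-\phi_f|\le\frac{C}{n\alpha}\le CW_n.$$

With (3.5), this shows that $\psi\asymp\phi_f+W_n$ on $[n^{-b},a_n]$. The same holds on $[a_n,1]$, because there $V+W_n=o(a_n)$ while $\phi_f\ge ca_n$.

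On $[n^{-b},1]$ we have $S\le2\|f\|^2+2V$, $S\ge\psi/2$, and $S\ge S(1)\ge\psi(1)/2\ge c$. On the same interval, $c\sum_{j>n/2}y_j^2\le R\le\sum y_j^2$. These facts, together with (2.1), (3.2) and (3.3), yield

**Lemma 1.** For $n^{-b}\le\alpha\le1$,

$$\psi\asymp\phi_f+W_n,\qquad S\asymp1+W_n,\qquad R\asymp1. \tag{3.6}$$

For $\alpha\ge1/n$,

$$\|\Delta_\alpha\|^2\le C\big(B_f(\alpha)+W_n(\alpha)+W_n(a_n)\big). \tag{3.7}$$

*Location of the good parameters.* For fixed $\alpha_0>0$, (2.1) and the bound on $V$ show that $\Delta_\alpha=-Q_\alpha f+o(1)$ uniformly in $\alpha\ge\alpha_0$. Also $\|d_n\|^2\le CV(1)=o(1)$, and

$$R(\alpha)=\frac{\sigma^2}{n}\|\epsilon_n\|^2-2\langle\Delta_\alpha,d_n\rangle+\langle T_n\Delta_\alpha,\Delta_\alpha\rangle.$$

Now consider the parameters for which $\|\Delta_\alpha\|\le M$, with $M$ fixed. For these, $\|N_\alpha\|\le M+\|f\|$ and $\|T_nN_\alpha\|\le\|d_n\|$, so $\|TN_\alpha\|=o(1)$ uniformly. The range of $T$ is dense, so $\langle N_\alpha,f\rangle=o(1)$ uniformly. Since $Q_{\alpha,n}\ge0$, it follows that $\langle\Delta_\alpha,f\rangle\le o(1)$. Expanding $S=\|f+\Delta_\alpha\|^2$, we obtain parts (a) and (b) below. Part (c) follows from them.

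**Lemma 2.** Let $t_f=\log(\sigma^2/\|f\|^2)$.

(a) For each $\alpha_0>0$, $\Delta_\alpha=-Q_\alpha f+o(1)$ uniformly in $\alpha\ge\alpha_0$.

(b) For each $M$, uniformly over those $\alpha$ with $\|\Delta_\alpha\|\le M$,

$$R(\alpha)=\sigma^2+\langle T\Delta_\alpha,\Delta_\alpha\rangle+o(1),\qquad t(\alpha)\ge t_f-\frac{\|\Delta_\alpha\|^2}{\|f\|^2}-o(1).$$

(c) If $\|\Delta_{\hat\alpha}\|=o(1)$, then $\hat\alpha=o(1)$ and $t(\hat\alpha)=t_f+o(1)$. The same implication holds for convergence in probability.

## 4. L-curve Geometry

Lemmas 3 and 4 are deterministic. They hold for arbitrary positive $\lambda_{jn}$ and arbitrary $y\ne0$ in (3.1), with constants that depend only on the integers $i,k,r$ appearing in them. We write $g$ for $g_n$, and

$$\|G\|_{C^k}=\max_{0\le i\le k}\ \sup_{t\in\mathbb R}|G^{(i)}(t)|.$$

Let $D=\alpha\,d/d\alpha$. Then $DS=-\psi$ and $DR=\alpha\psi$. The *speed*

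$$s\stackrel{\rm def}{=}Dt=\frac\psi S+\frac{\alpha\psi}{R} \tag{4.1}$$

is positive, and $t$ maps $(0,\infty)$ onto $\mathbb R$. So $g$ is a smooth function on $\mathbb R$, and every quantity may be regarded as a function of either $\alpha$ or $t$. The slope is

$$q\stackrel{\rm def}{=}g'=\frac{\alpha S}{R+\alpha S}\in(0,1),\qquad\text{so that}\qquad\frac q{1-q}=\alpha e^{-t}. \tag{4.2}$$

Logarithmic differentiation of the last identity gives $g''$, and with it the curvature $\kappa$ of the curve $(g(t),g(t)-t)$:

$$g''=q(1-q)\Big(\frac1s-1\Big),\qquad\kappa=\frac{g''}{(q^2+(1-q)^2)^{3/2}}. \tag{4.3}$$

*Upper bounds for derivatives.* Call a positive function $F$ of $\alpha$ *tame* if $|D^iF|\le C_iF$ for all $i$. The functions $\alpha$ and $\lambda+\alpha$ are tame with $C_i=1$. Products and reciprocals preserve tameness. Positive linear combinations preserve it without increasing the constants. Hence $R,S,\psi,q,s$ and $1/s$ are tame, with absolute constants.

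Now $g^{(i)}=(s^{-1}D)^{i-1}q$ is a linear combination of products $D^{n_0}q\prod_{l=1}^{i-1}D^{n_l}(1/s)$. Therefore $|g^{(i)}|\le C_iqs^{1-i}$. Also $|ds/dt|=|Ds|/s\le C$.

*A lower bound.* The next argument is a one-sided variant of the higher order Glaeser inequality of Ghisi and Gobbino [7]. Let $k\ge2$, $m=k-1$ and $L=96m^2$. Fix a point $t$ at which $q\le1/2$ and $h=Ls\le1$. Here $q$ and $s$ denote the values at this point.

By (4.3), $g''(t)\ge q/(4s)$. Since $\alpha$ increases with $t$, (4.2) gives $0<g'\le6q$ on $[t-h,t]$. Let $M$ be the maximum of $|g^{(k)}-g^{(k)}(t)|$ on this interval, and let $P$ be the Taylor polynomial of $g'$ at $t$ of degree $m$. Then $|P|\le6q+Mh^m$ on the interval. Markov's inequality [4] states that $\max|P'|\le2m^2h^{-1}\max|P|$ on an interval of length $h$. Thus

$$\frac q{4s}\le\frac{2m^2}{h}(6q+Mh^m)=\frac q{8s}+2m^2Mh^{m-1}.$$

Solving for $M$ completes the proof of

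**Lemma 3.** (a) Everywhere, $|g^{(i)}|\le C_iq\,s^{1-i}$ for $i\ge1$, and $|ds/dt|\le C$.

(b) Let $k\ge2$ and $L=96(k-1)^2$. At any point $t$ where $q\le1/2$ and $Ls\le1$,

$$\max_{0\le\tau\le Ls}|g^{(k)}(t-\tau)-g^{(k)}(t)|\ge c_k\,q\,s^{1-k}.$$

*Comparison of two curves.* Let $k,r\ge1$ be integers, $0<h\le1$ and $\eta>0$. Suppose that two L-curves satisfy $\|g-\tilde g\|_{C^0}\le\eta h^k$, and that each satisfies, at every point,

$$q\le\eta\,s^{k-1}\max\{1,s/h\}^r. \tag{4.4}$$

Choose a smooth function $K$, supported in $[-1,1]$, with integral 1 and with vanishing moments of orders $1,\dots,r-1$. Put $K_h=h^{-1}K(\cdot/h)$. Moving the derivatives onto the kernel gives $|(g-\tilde g)^{(k)}*K_h|\le C\eta$.

We claim that $|g^{(k)}-g^{(k)}*K_h|\le C\eta$ at every $t$. If $s\ge h$ throughout $[t-h,t+h]$, then Lemma 3(a) and (4.4) give $|g^{(k+r)}|\le C\eta h^{-r}$ there, and the claim follows from Taylor's formula. Otherwise $s\le Ch$ throughout that interval, because $|ds/dt|\le C$. Then $|g^{(k)}|\le C\eta$ there, and the claim follows again.

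The same holds for $\tilde g$, so $|(g-\tilde g)^{(k)}|\le C\eta$. The Landau–Kolmogorov inequality $\|G\|_{C^k}\le C(\sup|G|+\sup|G^{(k)}|)$ (see [4]) now gives

**Lemma 4.** Let $k,r\ge1$ and $0<h\le1$. If $\|g-\tilde g\|_{C^0}\le\eta h^k$ and both curves satisfy (4.4), then $\|g-\tilde g\|_{C^k}\le C_{k,r}\,\eta$.

*The random curve.* Let $I_n=\{\alpha\le1:W_n(\alpha)\le1\}$, an interval contained in $[1/n,1]$. On $I_n$, (3.6) gives $R\asymp S\asymp1$, so $q\asymp\alpha$ and $s\asymp\phi_f+W_n$. Outside $I_n$ the speed is bounded below:

- If $\alpha\ge n^{-b}$ and $W_n(\alpha)>1$, then $\psi/S\ge c$ by (3.6).
- If $\alpha<n^{-b}$, then $\alpha\psi/(2R)$ is a weighted mean of the numbers $\lambda_{jn}/(\lambda_{jn}+\alpha)\ge c$.
- If $\alpha>1$, then $\psi/(2S)$ is a weighted mean of the numbers $\alpha/(\lambda_{jn}+\alpha)\ge c$.

Next we bound the uniform distance between the curves $g_n,\tilde g_n$ of two nonzero solutions $f,\tilde f$ observed with the same noise. The minimum value of the Tikhonov functional is

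$$J(\alpha)=R+\alpha S=\sum_{j=1}^n\frac{\alpha y_j^2}{\lambda_{jn}+\alpha}.$$

Minimality gives $J(\alpha)\le R(\beta)+\alpha S(\beta)$, with equality for $\alpha=\beta$. Hence

$$g_n(t)=\max_{\alpha>0}\big[\log J(\alpha)-\log(1+\alpha e^{-t})\big],$$

and consequently $\|g_n-\tilde g_n\|_{C^0}\le\sup_\alpha|\log(J/\tilde J)|$.

Fix $\alpha_0>0$ and work on the good events of both solutions. The triangle inequality gives $|J^{1/2}-\tilde J^{1/2}|\le\sqrt\alpha\,\|f-\tilde f\|$. By (3.3) with $l=n$, both $J$ and $\tilde J$ are at least $c\alpha/(\alpha+n^{-b})$. So $|\log(J/\tilde J)|\le C(\alpha_0+n^{-b})^{1/2}$ for $\alpha\le\alpha_0$. Uniformly in $\alpha\ge\alpha_0$,

$$J(\alpha)=\frac{\|z_n\|^2}{n}-\|(T_n+\alpha)^{-1/2}(T_nf+d_n)\|^2=\sigma^2+\sum_j\frac{\alpha\lambda_jf_j^2}{\lambda_j+\alpha}+o(1),$$

and likewise for $\tilde J$. As $\alpha_0$ is arbitrary, we obtain

**Lemma 5.** (a) On $I_n$, $q\asymp\alpha$ and $s\asymp\phi_f+W_n$. Outside $I_n$, $s\ge c$.

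(b) For two nonzero solutions observed with the same noise, on the intersection of their good events,

$$\|g_n-\tilde g_n\|_{C^0}\le\sigma^{-2}\sum_j\lambda_j|f_j^2-\tilde f_j^2|+o(1).$$

## 5. Analysis of Corner Rules

**Definition 2.** A *corner rule* is a sequence of maps $\mathcal C_n$ from smooth functions $G:\mathbb R\to\mathbb R$ to real numbers. Given the input $G$, it selects the parameter $\hat\alpha(G)$ for which $t(\hat\alpha(G))=\mathcal C_n(G)$.

The rule is *convergent at $f$* if (1.4) holds for the unperturbed input $G=g_n$. It is *stable of order $k$ at $f$* if for every $\delta>0$ there is an $\eta>0$ such that, with probability tending to one,

$$|\mathcal C_n(G)-\mathcal C_n(g_n)|\le\delta\quad\text{for all $G$ with}\quad\|G-g_n\|_{C^k}\le\eta.$$

The requirement becomes weaker as $k$ grows. Where measurability is in doubt, expectations and probabilities of exceptional events are taken in the outer sense.

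### Non-convergence

We first extend Lemma 1 of [14] to higher derivatives. Let $f$ be $k$-rough, and suppose that $f_{\hat\alpha,n}\to f$ in probability. By Lemma 2(c), $\hat\alpha\to0$ and $t(\hat\alpha)\to t_f$ in probability. Hence, with probability tending to one, $q\le C\hat\alpha$ at $\hat\alpha$ by (4.2), and $s\ge c\phi_f(\hat\alpha)$ by Lemma 5(a). Lemma 3(a) then bounds $|g_n^{(i)}|$ by $C\hat\alpha/\phi_f(\hat\alpha)^{k-1}$ for $1\le i\le k$. This gives

**Lemma 6.** If $f$ is $k$-rough and $f_{\hat\alpha,n}\to f$ in probability, then $g_n^{(i)}(t(\hat\alpha))\to0$ in probability for $1\le i\le k$.

For example, (4.3) and Lemma 5(a) show that the curvature at a small fixed $\alpha$ stays above a positive constant. So the maximum curvature rule, applied to the observed curve, fails at every $f$ outside the range of $A^*$.

A general rule need not select a point where some derivative is large, so Lemma 6 does not dispose of it. Instead we construct solutions that the rule cannot tell apart. For $\tau\ge0$, let $f^{j,\tau}$ be obtained from $f$ by replacing $f_j$ with $\pm(f_j^2+\tau)^{1/2}$, keeping its sign (either sign if $f_j=0$). Then

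$$\|f^{j,\tau}\|^2=\|f\|^2+\tau,\qquad\|f^{j,\tau}-f\|^2\le\tau.$$

Fix $\tau$, let $f$ be $k$-rough, and write $\tilde f=f^{j,\tau}$. We have $\phi_{\tilde f}\ge\phi_f$ and $\|T\tilde f\|\ge\|Tf\|$. In particular, the constants in Lemma 5(a) do not depend on $j$.

On either curve, a point with sufficiently small speed $s$ has $\alpha\in I_n$. At such a point $\alpha\le Cs$ by (2.3), and $q/s^{k-1}\le C\alpha/\phi_f(\alpha)^{k-1}$. Given $\eta>0$, there is therefore an $s_0>0$, independent of $j$, such that $q\le\eta s^{k-1}$ wherever $s\le s_0$.

Put $h=\min\{1,\eta s_0^k\}$. Where $s>s_0$ we have $q\le1\le\eta s^k/h$. Thus both curves satisfy (4.4) with $r=1$. By Lemma 5(b), their uniform distance is at most $\lambda_j\tau/\sigma^2+o(1)$. Lemma 4 shows that for each sufficiently large $j$, with probability tending to one,

$$\|g_n-\tilde g_n\|_{C^k}\le C_{k,1}\,\eta. \tag{5.1}$$

Now suppose that a rule is stable of order $k$ at $f$, and converges in probability at $f^{j,\tau}$ for infinitely many $j$. Let $\delta>0$. By (5.1) and stability, one of these $j$ satisfies $|\mathcal C_n(g_n)-\mathcal C_n(\tilde g_n)|\le\delta$ with probability tending to one. By Lemma 2(c), $\mathcal C_n(\tilde g_n)\to t_{\tilde f}$ in probability, and $t_{\tilde f}$ does not depend on $j$. Since $\delta$ is arbitrary,

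$$\mathcal C_n(g_n)\to\log\frac{\sigma^2}{\|f\|^2+\tau}\quad\text{in probability}.$$

The left side does not involve $\tau$, so this can hold for only one $\tau$. We have proved

**Theorem 1.** Under Assumptions 1–3, let $k\ge1$, let $f$ be $k$-rough, and let a corner rule be stable of order $k$ at $f$. Then for every $\tau\ge0$, with at most one exception, the rule fails to converge at $f^{j,\tau}$, even in probability, for all sufficiently large $j$.

The failure occurs on the exact, unperturbed L-curves of these solutions. The exception cannot be removed, since a rule may be tailored to one particular $f$.

### Convergence

Consider the following two rules. Neither uses $\sigma$ or any information about $f$, and the first does not use $n$.

- **Rule $\mathsf M_k$** selects a point where $|G^{(k)}|$ is at least half its supremum.
- **Rule $\mathsf O_k$** does the same for the local oscillation $\max_{0\le\tau\le h_n}|G^{(k)}(t-\tau)-G^{(k)}(t)|$, where $h_n=1/\log n$.

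Exact maximizers are allowed in both. By Lemmas 3(a) and 5(a), the suprema are finite when $\|G-g_n\|_{C^k}<\infty$. If a supremum is infinite, the output is arbitrary. In this subsection constants may depend on $f$.

Suppose that $s=o(1)$ at the selected point. By Lemma 5(a) and (2.3), $\hat\alpha\in I_n$, $\hat\alpha=o(1)$ and $W_n(\hat\alpha)=o(1)$. Then $\|\Delta_{\hat\alpha}\|=o(1)$ by (3.7), and $t(\hat\alpha)=t_f+o(1)$. In view of (3.4), both convergence and stability follow once we find an $\eta>0$ for which

$$s(\hat\alpha(G))=o(1)\quad\text{uniformly over}\quad\|G-g_n\|_{C^k}\le\eta. \tag{5.2}$$

*The rule $\mathsf M_k$.* Assume that $\liminf_{\alpha\to0}\phi_f(\alpha)^{k-1}/\alpha=0$. At any small fixed $\beta$, Lemmas 3(b) and 5(a) give $\sup|g_n^{(k)}|\ge c\beta/\phi_f(\beta)^{k-1}$ for large $n$. Hence $\sup|g_n^{(k)}|\to\infty$. With $\eta=1$, the selected point satisfies

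$$Cs^{1-k}\ge|g_n^{(k)}|\ge\tfrac12\sup|g_n^{(k)}|-\tfrac32,$$

and (5.2) follows.

*The rule $\mathsf O_k$.* Assume that $k\ge2$ and $\phi_f(\alpha)^{k-1}=O(\alpha)$. At $\alpha=a_n$ we have $q\asymp a_n$ and $s\le Ca_n^{1/(k-1)}=o(h_n)$. By Lemma 3(b), the local oscillation of $g_n^{(k)}$ there is at least some $c_0>0$.

Take $\eta=c_0/12$. Passing from $g_n$ to $G$ changes each oscillation by at most $2\eta$. So at the selected point the oscillation of $g_n^{(k)}$ is at least $c_0/2-3\eta=c_0/4$. Within distance $h_n$ there is then a point where $|g_n^{(k+1)}|\ge c_0/(4h_n)$. At that point $s\le Ch_n^{1/k}$, by Lemma 3(a). Since $|ds/dt|\le C$, we again obtain (5.2).

*A rate.* Let $m=k-1$, and assume that $\phi_f(\alpha)\asymp\alpha^{2\mu}$ on $(0,1]$, with $2\mu m>1$ and $\mu\le1/2$. Put $\alpha_*=n^{-1/(2\mu+1+1/b)}$. Then $W_n(\alpha_*)=\alpha_*^{2\mu}$ and $\alpha_*\le a_n$. Lemma 3(b) at $\alpha_*$ gives $\sup|g_n^{(k)}|\ge c\alpha_*^{1-2\mu m}$.

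The parameter $\hat\alpha$ chosen by $\mathsf M_k$ from $g_n$ lies in $I_n$, by (5.2). Lemmas 3(a) and 5(a) therefore show that $x=\hat\alpha/\alpha_*$ satisfies

$$\frac{x}{(x^{2\mu}+x^{-1-1/b})^m}\ge c.$$

The left side tends to zero as $x\to0$ and as $x\to\infty$. Thus $\hat\alpha\asymp\alpha_*$. By (2.4), (3.4) and (3.7), the mean square error is $O(\alpha_*^{2\mu})$. Collecting these results, we have

**Theorem 2.** Let Assumptions 1–3 hold and let $f\ne0$.

(a) If $k\ge3$ and $\liminf_{\alpha\to0}\phi_f(\alpha)^{k-1}/\alpha=0$, then $\mathsf M_k$ is convergent and stable of order $k$ at $f$.

(b) If $k\ge2$ and $\limsup_{\alpha\to0}\phi_f(\alpha)^{k-1}/\alpha<\infty$, then $\mathsf O_k$ is convergent and stable of order $k$ at $f$.

(c) If $k\ge3$ and $\phi_f(\alpha)\asymp\alpha^{2\mu}$ on $(0,1]$, with $1/(2k-2)<\mu\le1/2$, then $\mathsf M_k$ gives

$$\mathcal E\|f_{\hat\alpha,n}-f\|^2=O\big(n^{-2\mu/(2\mu+1+1/b)}\big).$$

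The exponent in (c) is the usual minimax exponent for smoothness $\mu$ in white noise [3]. By (2.3) and (2.5), part (c) applies with $\mu=1/2$ to every nonzero $f$ in the range of $A^*$.

Theorems 1 and 2 meet on the scale of source conditions. If $2\mu(k-1)\ge1$, the range of $T^\mu$ is contained in that of $T^{1/(2k-2)}$. Then (2.5) verifies the hypothesis of (b), and that of (a) when $k\ge3$.

If $2\mu(k-1)<1$, choose $\gamma>2\mu$ with $\gamma(k-1)<1$, and put $f=\sum_{i\ge1}\lambda_{2^i}^{\gamma/2}v_{2^i}$. This $f$ and all the $f^{j,\tau}$ lie in the range of $T^\mu$. By (2.6), $\phi_f(\alpha)\ge c\alpha^\gamma$ for $\alpha\le1$. So $f$ is $k$-rough and Theorem 1 applies. This yields

**Corollary 1.** Under Assumptions 1–3, let $k\ge1$ and $\mu>0$. A corner rule that is convergent and stable of order $k$ at every nonzero $f$ in the range of $(A^*A)^\mu$ exists if and only if $2\mu(k-1)\ge1$. In that case $\mathsf O_k$ is such a rule, and so is $\mathsf M_k$ if $k\ge3$.

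This also shows where rules like those of [6, 12] fit. Minimizing the speed $s$ is a version of the V-curve rule. It converges at every $f\ne0$, because $s(a_n)=o(1)$. By Theorem 1, it is therefore not stable of order $k$ at any $k$-rough $f$. The source of the instability is visible in (4.3): $s$ is determined by the ratio of $g''$ to $q(1-q)$, and for 2-rough $f$ both tend to zero at the point sought.

### The level of stagnation

We now drop the stability hypothesis and ask what any rule can achieve when it sees the curve with $C^k$ error $\eta$. Let $k\ge0$, $m=k-1$, $0<\mu\le1/2$ and $0<\rho<\lambda_1^\mu$. Put

$$\mathcal F=\{f=T^\mu w:\ \|w\|\le1,\ \|f\|\ge\rho\},$$

$$E_k(\eta)=\inf_{(\mathcal C_n)}\ \sup_{f\in\mathcal F}\ \limsup_{n\to\infty}\ \mathcal E\Big[\sup_{\|G-g_n\|_{C^k}\le\eta}\|f_{\hat\alpha(G),n}-f\|^2\Big]. \tag{5.3}$$

The infimum is over all corner rules. They may depend on the operators and on $\sigma,\mu,\rho,\eta$.

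We use the moment inequality $\|T^\mu w\|\le\|T^\nu w\|^{\mu/\nu}$, valid for $\nu\ge\mu$ and $\|w\|\le1$. It gives $\|Tf\|\ge\rho^{1+1/\mu}$, so the constants of Sections 2–4 are uniform on $\mathcal F$. By (2.4) and (2.5), $B_f(\beta)\le C\beta^{2\mu}$ on $\mathcal F$.

For fixed $\beta\le1$, Lemma 2 gives $R(\beta)=\sigma^2+\|T^{1/2}Q_\beta f\|^2+o(1)$ and $S(\beta)=\|(I-Q_\beta)f\|^2+o(1)$. Using $\|T^{1/2}Q_\beta f\|^2\le\beta\|f\|^2$, (2.4), (2.5) and $S\ge c$, we find

$$t_f-o(1)\le t(\beta)\le t_f+C\beta^{2\mu}+o(1). \tag{5.4}$$

*Lower bound.* Suppose that $2\mu m<1$. Choose $\gamma>2\mu$ with $\gamma m\le1$, and let $p(x)=\min\{x^\gamma,x^\mu\}$. For a large integer $l$, put $\beta=\lambda_{2^l}\le1$ and $h=\beta^{2\mu}$. Define

$$f=\rho v_1+\sum_{i\ge1}\big(\theta h\,p(\lambda_{2^i}/\beta)\big)^{1/2}v_{2^i},\qquad\tilde f=f^{2^l,\,\theta h}. \tag{5.5}$$

With $x_i=\lambda_{2^i}/\beta\asymp2^{(l-i)b}$, the source elements of both have squared norm at most

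$$\rho^2\lambda_1^{-2\mu}+2\theta\sum_ip(x_i)x_i^{-2\mu}\le\rho^2\lambda_1^{-2\mu}+C\theta.$$

Fix $\theta>0$, independent of $l$, so small that $f,\tilde f\in\mathcal F$.

By (2.6), $\phi_{\tilde f}(\alpha)\ge\phi_f(\alpha)\ge ch\,p(\alpha/\beta)$ for $\alpha\le1$. Set $x=\alpha/\beta$ on $I_n$ and $x=1/\beta$ outside $I_n$. Since $h\,p(1/\beta)\le1$, Lemma 5(a) shows that both curves satisfy

$$q\le C\beta x,\qquad s\ge ch\,p(x)$$

at every point. If $m\ge0$ and $r\ge1/\mu$ is an integer, then $x\le p(x)^m\max\{1,p(x)\}^r$ for all $x>0$. Hence both curves satisfy (4.4), with $C\beta h^{-m}$ in place of $\eta$.

By Lemma 5(b), $\|g_n-\tilde g_n\|_{C^0}\le C\beta h=C\beta h^{-m}h^k$ for large $n$. It follows, directly for $k=0$ and by Lemma 4 for $k\ge1$, that

$$\|g_n-\tilde g_n\|_{C^k}\le C\beta^{1-2\mu m}.$$

For small $\eta$, take the least $l$ for which the right side is at most $\eta$. Then $h\asymp\eta^{2\mu/(1-2\mu m)}$, and $G=g_n$ is an admissible input in (5.3) for both solutions.

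Since $\|\tilde f\|^2=\|f\|^2+\theta h$, we have $t_f-t_{\tilde f}\ge2c_1h$ for some $c_1>0$. Apply (5.4) to $\tilde f$. There is a $\delta\in(0,1)$, independent of $l$, such that for large $n$ the parameter $\delta\beta$ has abscissa at most $t_f-c_1h$ on the curve of $\tilde f$. There are two cases.

- If $\mathcal C_n(g_n)\ge t_f-c_1h$, the parameter selected for $\tilde f$ is at least $\delta\beta$. By Lemma 2(a), the squared error for $\tilde f$ is at least $B_{\tilde f}(\delta\beta)-o(1)\ge\delta^2\theta h/4-o(1)$.
- Otherwise, Lemma 2(b) shows that the squared error for $f$ is at least $\min\{1,\rho^2c_1h\}-o(1)$.

So the two squared errors sum to at least $ch$, with probability tending to one. Therefore $E_k(\eta)\ge c\,\eta^{2\mu/(1-2\mu m)}$.

*Upper bound for $k\ge1$.* Let $t_0=\log(\sigma^2\lambda_1^{-2\mu})-2$, so that $t_f\ge t_0+2$ on $\mathcal F$. Select the least $t\ge t_0$ at which $|G^{(k)}(t)|\ge2\eta$.

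Let $\beta$ be fixed and small. By Lemmas 3(b) and 5(a), (2.5) and (5.4), for large $n$ the interval $[t_0,t(\beta)]$ contains a point where $|g_n^{(k)}|\ge c_2\beta^{1-2\mu m}$. (For $k=1$ this is just $q\ge c_2\beta$.) Suppose that

$$c_2\beta^{1-2\mu m}\ge3\eta. \tag{5.6}$$

Then the selected point exists and $\hat\alpha\le\beta$. By Lemma 3(a) and (4.2), it satisfies

$$\eta\le|g_n^{(k)}|\le Ce^{-t_0}\hat\alpha\,s^{-m}.$$

If $m=0$, this gives $\hat\alpha\ge c\eta$, and (3.7) gives $\|\Delta_{\hat\alpha}\|^2\le C\beta^{2\mu}+o(1)$. If $m\ge1$, it gives $s\le C(\beta/\eta)^{1/m}$. When this bound is small, $\hat\alpha\in I_n$ and $W_n(\hat\alpha)\le Cs$, so that

$$\|\Delta_{\hat\alpha}\|^2\le C\big(\beta^{2\mu}+(\beta/\eta)^{1/m}\big)+o(1).$$

If $2\mu m<1$, choose $\beta$ to give equality in (5.6). In both cases the squared error is at most $C\beta^{2\mu}+o(1)$, which matches the lower bound. If $2\mu m\ge1$ and $\eta\le c_2/3$, then (5.6) holds for all small $\beta$. The rule does not depend on $\beta$, so letting $\beta\to0$ gives $E_k(\eta)=0$.

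*Upper bound for $k=0$.* Here the discrepancy principle suffices. Select a point where $G(t)=\log\sigma^2+2\eta$. One exists for small $\eta$, because $g_n$ increases from $-\infty$ to $\log(\sigma^2+\|Af\|^2)+o(1)$. At this point

$$\sigma^2e^\eta\le R(\hat\alpha)\le\sigma^2e^{3\eta}.$$

Since $R$ increases and $R(\beta)\le\sigma^2+C\beta+o(1)$ for fixed $\beta$, the first inequality gives $\hat\alpha\ge c\eta$. Lemma 2 and the second inequality then give $\|T^{1/2}Q_{\hat\alpha}f\|^2\le C\eta+o(1)$. By the moment inequality, $\|\Delta_{\hat\alpha}\|^2\le C\eta^{2\mu/(1+2\mu)}+o(1)$.

In all cases (3.4) accounts for the complement of $\Omega_n$. We conclude with

**Theorem 3.** Under Assumptions 1–3, let $k\ge0$, $0<\mu\le1/2$ and $0<\rho<\lambda_1^\mu$. For all sufficiently small $\eta>0$,

$$E_k(\eta)\asymp\eta^{\frac{2\mu}{1-2\mu(k-1)}}\quad\text{if }2\mu(k-1)<1,\qquad E_k(\eta)=0\quad\text{if }2\mu(k-1)\ge1.$$

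## 6. An Example

The test problem of [14] is convolution on $L^2(0,1)$ with the periodic extension of $a(x)=30x(1-x)$. Its solution is $f(x)=\pi(1-x)$. We take the semi-discrete operators $[A_nf]_i=(Af)(x_i)$, where $x_i=(i-1)/n$.

The Fourier coefficients of the kernel are $\hat a_0=5$ and $\hat a_l=-15/(\pi l)^2$ for $l\ne0$. The matrix $A_nA_n^*/n$ is circulant, and its eigenvalues are the sums of $|\hat a_l|^2$ over the residue classes modulo $n$. So Assumption 1 holds with $b=4$. The operator $T$ is the integral over $x$ of the rank one operators $a(x-\cdot)\otimes a(x-\cdot)$, and $T_n$ is a Riemann sum for this integral. The integrand is Lipschitz in operator norm, so Assumption 2 holds.

For $l\ne0$, the Fourier coefficients of $f$ have modulus $1/(2|l|)$. Splitting (2.2) at $|l|=\alpha^{-1/4}$ gives, for $\alpha\le1$,

$$\phi_f(\alpha)\asymp\alpha\sum_{1\le l\le\alpha^{-1/4}}l^2+\alpha^{-2}\sum_{l>\alpha^{-1/4}}l^{-10}\asymp\alpha^{1/4}.$$

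Hence $f$ is $k$-rough exactly for $k\le4$. For Gaussian noise with any fixed $\sigma>0$, the consequences are as follows.

**Table 1.** Corner rules for the test problem of [14].

| Order | Conclusion |
|---|---|
| $1\le k\le4$ | The first $k$ derivatives of the curve tend to zero in probability at any convergent parameter. A rule that is stable of order $k$ and convergent at $f$ fails at solutions arbitrarily close to $f$ that differ from it in one Fourier coefficient. |
| $k=5$ | The rule $\mathsf O_5$ is convergent and stable of order 5 at $f$. |
| $k\ge6$ | The rule $\mathsf M_k$ is stable of order $k$ at $f$ and has mean square error $O(n^{-1/6})$. |

## 7. Conclusions

For power-law spectra and Gaussian white noise, as in Assumptions 1–3, the non-convergence found in [14] cannot be removed for all solutions by redefining the corner, as long as the definition is stable of some finite order. A convergent parameter must lie near the abscissa $\log(\sigma^2/\|f\|^2)$. When $f$ is $k$-rough, this abscissa can be moved by a fixed amount while the curve changes arbitrarily little in $C^k$.

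On the range of $(A^*A)^\mu$ the obstruction is present exactly when $2\mu(k-1)<1$, and for $\mu\le1/2$ Theorem 3 gives its size. The results are asymptotic in $n$. They do not cover exponentially decaying singular values or other regularization methods.
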